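\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Outside the Quadratic-Residue Family, Constant-Rate Doubly Transitive Linear Codes over a Fixed Field Approach Erasure Capacity Faster Than Any Power of $1/\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes of length $N$ with doubly transitive permutation groups are known to achieve capacity on erasure channels under bit-MAP decoding, with a gap to capacity of $O(1/\log N)$. For fixed characteristic and rates bounded away from $0$ and $1$, and with one family excepted, this paper shows that the gap is smaller than every power of $1/\log N$, even under block-MAP decoding. With $\Lambda=\exp((\log N)^{1/600})$ and $N$ large, the block erasure probability at distance $1/\Lambda$ from capacity is at most $e^{-\Lambda}$. The excepted codes, those of quadratic-residue type, occur only in characteristic $2$ and at rate $1/2+o(1)$. For them we obtain the weaker gap $O(\log\log N/\log N)$.

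For affine-invariant codes, including extended primitive narrow-sense BCH codes and their duals, the exponent $1/600$ improves to $1/11$. The proof shows that a slow transition of the EXIT function produces many codewords that have low weight outside a common set, and then rules out such codewords algebraically. The general case uses the classification of doubly transitive groups; the affine-invariant case does not.
\end{abstract}

\begin{IEEEkeywords}
affine-invariant codes, BCH codes, doubly transitive groups, erasure channels, EXIT functions, gap to capacity, MAP decoding.
\end{IEEEkeywords}

\section{Introduction}

Once a family of codes is known to reach Shannon's limit~\cite{Shannon}, the next question is how fast it gets there. For random codes of length $N$, the gap to capacity at a fixed error probability is of order $N^{-1/2}$~\cite{PPV}. For polar codes it is a smaller power of $1/N$~\cite{HAU,GX}. Much less is known about codes that achieve capacity because of their symmetry. Kumar and Pfister~\cite{KP} proved that linear codes with doubly transitive permutation groups achieve capacity on erasure channels under bit-MAP decoding. The same method was found independently in~\cite{KMSU}, and the joint account is~\cite{KKMPSU}. It locates the decoding transition to within $O(1/\log N)$.

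This article locates the transition much more precisely, and does so for the block erasure probability. Say that a code is of \emph{quadratic-residue (QR) type} if its field has characteristic $2$, its length is $Q+1$ for an odd prime power $Q$, and it is invariant under $\mathrm{PSL}(2,Q)$ acting on the projective line. Our main result is the following.

\begin{theorem*}
Fix a prime $\ell$ and $\delta>0$, and let $N$ be sufficiently large. Consider a linear code of length $N$ and rate $r\in[\delta,1-\delta]$ over a finite field of characteristic $\ell$. Suppose that its permutation group is doubly transitive and that it is not of QR type. Then, with $\Lambda=\exp((\log N)^{1/600})$, its block erasure probability under MAP decoding is at most $e^{-\Lambda}$ at every erasure probability $p\le 1-r-1/\Lambda$.
\end{theorem*}

There is no exception in odd characteristic, or for sequences whose rates converge to a number in $(0,1)$ other than $1/2$. For codes of QR type we prove only a gap of $O(\log\log N/\log N)$, also under block-MAP decoding. For affine-invariant codes the theorem holds with exponent $1/11$. The exponents have not been optimized, and the result is purely asymptotic.

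The work of~\cite{KP,KMSU,KKMPSU} has been extended in several directions. The symmetry assumption was weakened in~\cite{KCP}. Block-MAP results were obtained in~\cite{KP,KKMPSU} for Reed-Muller and BCH codes, and by Pfister, Sprumont, and Z\'emor~\cite{PSZ} for doubly transitive codes with large minimum support weights. Reed-Muller codes were shown to achieve capacity on all binary memoryless symmetric channels~\cite{RP,AS}. Ivanov and Urbanke~\cite{IU} surveyed the doubly transitive groups and the known codes invariant under them.

The closest work on the gap is that of Hassani, Kudekar, Mondelli, and Urbanke~\cite{HKMU}. They obtain the almost optimal gap $N^{-1/2+o(1)}$ for constant-rate binary Reed-Muller codes by induction along the Plotkin decomposition. For that family their gap is much smaller than ours. For general doubly transitive codes, and even for BCH codes, the earlier bounds known to us are only inverse polylogarithmic. The theorem of Tillich and Z\'emor~\cite{TZ} gives a narrow block transition when the minimum distance is large, but does not say where it lies.

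The scale $1/\log N$ comes from the sharp threshold theorem for symmetric monotone boolean functions, where it is tight~\cite{FK}. We therefore use linearity in place of that theorem. Suppose that the extrinsic information transfer (EXIT) function is not extremely small at $p$. We show that, after a slight increase in $p$, almost every coordinate lies in a codeword that has low weight outside the set of unrecoverable symbols. This step combines a sequential coupling in the manner of Marton~\cite{Marton} with the isolation idea of Mulmuley, Vazirani, and Vazirani~\cite{MVV}. We then reduce this low weight to one, either by puncturing or by multiplying the code by a suitable space of functions, while barely changing the rate. A dimension count shows that the EXIT function has already passed $1/2$. The puncturing step is related to the use of nested codes in~\cite{RP}. The multiplication step uses Petridis's proof of Pl\"unnecke's inequality~\cite{Petridis}, in a linear form (cf.~\cite{Lecouvey}), and Fujishige's decomposition of a polymatroid~\cite{Fujishige}.

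Section~\ref{sec:prelim} collects background. Section~\ref{sec:sharp} proves a criterion for a sharp threshold and gives two ways to verify it. Section~\ref{sec:app} applies them to each family of groups. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the excluded case and open problems.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\C$ is a linear code of length $N$ and rate $r$ over a finite field of characteristic $\ell$. We use the following conventions.
\begin{itemize}
\item Codewords are functions on a set $\Omega$ of size $N$. A code is called (doubly) transitive if its permutation group is. The codes $\C$ and $\C^\perp$ have the same permutation group.
\item $\K$ is the algebraic closure of $\F_\ell$, and we replace $\C$ by its span in $\K^\Omega$. The existence of a codeword that is supported in a given set and is non-zero at a given point is a rank condition, so it is unaffected.
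\item For spaces of functions $X$ and $P$, the space $XP$ is spanned by the pointwise products, and $X|_S$ is the restriction of $X$ to $S$.
\item Logarithms without a base are natural. Implied constants may depend on $\ell$, and $o(1)$ refers to $N\to\infty$.
\end{itemize}

\subsection{Erasure Probabilities and EXIT Functions}

Let $A_p$ contain each coordinate independently with probability $p$. For $A\subseteq\Omega$, let $U(A)$ be the union of the supports of the codewords supported in $A$. This is the set of symbols that cannot be recovered when $A$ is erased, so the block erasure probability is $P_B(p)=\Pr(U(A_p)\neq\emptyset)$. For a transitive code, the EXIT function
\[
h(p)=\Pr\big(\exists c\in\C:\ c_i\ne0,\ \supp c\subseteq A_p\cup\{i\}\big)
\]
does not depend on $i$. If $0<r<1$, it is a strictly increasing polynomial with $h(0)=0$ and $h(1)=1$. Writing $h^\perp$ for the EXIT function of $\C^\perp$, one has~\cite{AKB,KP}
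\begin{equation}\label{eq:exit}
P_B(p)\le \E|U(A_p)|=Nph(p),\qquad \int_0^1h(p)\,dp=r,\qquad h^\perp(p)=1-h(1-p).
\end{equation}
The middle identity is the area theorem.

\subsection{Doubly Transitive Groups}

The next two published results are used only in Section~\ref{sec:all}. The first depends on the classification of finite simple groups.

\begin{theorem}[{\cite{Cameron,Hering}, \cite[Appendix~1]{Liebeck}}]\label{thm:groups}
For large $N$, a doubly transitive group $G$ of degree $N$ satisfies one of the following.
\begin{enumerate}[a)]
\item $\Omega$ is a vector space, and $G$ consists of the translations extended by a linear group $G_0$ that is transitive on the non-zero vectors. Either $G_0\le\Gamma\mathrm{L}(1,N)$, or $G_0$ contains, in its natural action, one of $\mathrm{SL}(n,Q)$ with $Q^n=N$ and $n\ge2$, $\mathrm{Sp}(2n,Q)$ with $Q^{2n}=N$, or $G_2(Q)$ with $Q^6=N$ and $Q$ even.
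\item $G$ contains one of the following doubly transitive groups: the alternating group; $\mathrm{PSL}(n,Q)$, $n\ge2$, on the points of projective space; $\mathrm{Sp}(2n,2)$ on the $2^{n-1}(2^n\pm1)$ quadratic forms of one type that polarize to the symplectic form; or $\mathrm{PSU}(3,Q)$, $\mathrm{Sz}(Q)$, $\mathrm{Ree}(Q)$, of degrees $Q^3+1$, $Q^2+1$, $Q^3+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{Mortimer,Hiss04,Burkhardt,LM,Hiss91}]\label{thm:modules}
For each group listed in Theorem~\ref{thm:groups}(b), the module $\K^\Omega$ has a composition factor of dimension $N-o(N)$, except possibly for $\mathrm{PSL}(n,Q)$ with $n\ge3$ and $\ell\mid Q$, for $\mathrm{Sp}(2n,2)$ with $\ell=2$, and for $\mathrm{PSL}(2,Q)$ with $Q$ odd and $\ell=2$.
\end{theorem}

For the alternating, linear, and symplectic groups, the factor has dimension at least $N-2$~\cite{Mortimer}. For the other three families it is the Steinberg module when $\ell\mid Q$. When $\ell\nmid Q$, it is read from the decomposition of the Steinberg character, given in~\cite{Hiss04} for the unitary groups, in~\cite{Burkhardt} for the Suzuki groups, and in~\cite{LM,Hiss91} for the Ree groups. Whenever such a factor exists, every invariant code has rate $o(1)$ or $1-o(1)$.

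\subsection{Translation-Invariant Spaces}\label{sec:poly}

Let $Q=\ell^\mu$. Functions $\F_Q\to\K$ are polynomials of degree less than $Q$. We identify an exponent $a$ with its vector $(a_0,\dots,a_{\mu-1})$ of base-$\ell$ digits, and write $e\preceq a$ if $e_j\le a_j$ for all $j$. The Hasse derivative is given by $\partial^{(e)}x^a=\binom{a}{e}x^{a-e}$. By Lucas's theorem, this is non-zero exactly when $e\preceq a$. We have
\begin{equation}\label{eq:taylor}
f(x+\tau)=\sum_{e<Q}\tau^e\,\partial^{(e)}f(x),
\end{equation}
and the functions $\tau\mapsto\tau^e$ are linearly independent. Hence each $\partial^{(e)}$ is a linear combination of translations, and a space is translation invariant exactly when it is closed under all the $\partial^{(e)}$. The same holds in several variables.

Order the monomials lexicographically by their exponents. A space $X$ has $\dim X$ leading monomials. If $x^a$ leads $f$ and $e\preceq a$, then $x^{a-e}$ leads $\partial^{(e)}f$. So the leading exponents of a translation-invariant space form a down-set for $\preceq$.

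For a down-set $L\subseteq\{0,\dots,\ell-1\}^n$, call $(a,j)$ a \emph{boundary pair} if $a\in L$, $a_j<\ell-1$, and increasing $a_j$ by one leaves $L$. The following is the standard influence bound for monotone sets.

\begin{lemma}\label{lem:down}
$L$ has at most $\ell^n\sqrt n$ boundary pairs and at most $8\ell^n/\sqrt n$ maximal elements.
\end{lemma}
\begin{IEEEproof}
Put $\xi_j(a)=1-2a_j/(\ell-1)$. For uniform $a$, these variables are independent, centered, and bounded by $1$. A line in direction $j$ that meets $L$ in $t$ points contributes $t(\ell-t)/(\ell-1)$ to $\sum_{a\in L}\xi_j(a)$. It contains one boundary pair in direction $j$ if $0<t<\ell$, and none otherwise. So there are at most $\ell^n\,\E|\sum_j\xi_j|\le\ell^n\sqrt n$ boundary pairs. A maximal element with at least $n/4$ digits below $\ell-1$ lies in at least $n/4$ boundary pairs. By Chebyshev's inequality, at most $4\ell^n/n$ vectors have fewer such digits.
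\end{IEEEproof}

\section{Sharp Thresholds via Short Codewords}\label{sec:sharp}

\begin{definition}
For $Z\subseteq\Omega$, let $\cl_k(Z)$ be the set of $i\in\Omega$ for which there are a codeword $c^i\in\C$ and a set $B_i\ni i$ with
\[
c^i_i\neq0,\qquad |B_i|\le k,\qquad \supp c^i\subseteq Z\cup B_i .
\]
The code is \emph{$(k,\eta)$-rigid} if $|\cl_k(Z)|\le|Z|+(r+\eta)N$ for every $Z\subseteq\Omega$.
\end{definition}

Given $Z$, we always fix a choice of $c^i$ and $B_i$. Every code is $(1,0)$-rigid, because for $k=1$ the words $c^i$ with $i\notin Z$ are linearly independent. We will see that rigidity for large $k$ forces a sharp threshold. The link is the following proposition.

\begin{proposition}\label{prop:local}
Let $\C$ be transitive with $0<r<1$. Let $K\ge1$ and $\eps,\eta\in(0,1/2]$, and suppose that $h(p)\ge e^{-K}$ and $p+2\eps\le1$. Put $\Theta=K/\eps^2$, and let $k\ge1+\Theta^2/\eta^2$. Then there is $p'\in(p,p+2\eps)$ such that
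\[
\E\,|\cl_k(U(A_{p'}))|\ge(1-\eta)N .
\]
\end{proposition}
\begin{IEEEproof}
Fix $i$. By transitivity, it suffices to find $p'$ with $\Pr(i\in\cl_k(U(A_{p'})))\ge1-\eta$. Since $U$ and $\cl_k$ are monotone, we may take all erasure sets inside $\Omega\setminus\{i\}$. Give each $j\ne i$ an independent weight $w_j$, uniform on $[1,2]$. A \emph{candidate} is a codeword $c$ with $c_i=1$. Given $A$, its \emph{cost} is the total weight of
\[
S(c)=\supp c\setminus(A\cup\{i\}).
\]
Let $\kappa(A)$ be the least cost of a candidate. The event $\kappa(A_p)=0$ does not depend on the weights and has probability $h(p)$.

\emph{Step 1: The least cost is small at $p+\eps$.}
Let $A^*$ have the law of $A_p$ conditioned on $\kappa(A_p)=0$. Its relative entropy with respect to $A_p$ is at most $K$. Reveal the coordinates in order, and let $\pi_j$ be the conditional probability that $j\in A^*$ given the earlier ones. The chain rule and Pinsker's inequality give $2\sum_j\E(\pi_j-p)^2\le K$. Generate $A^*$ and $A_{p+\eps}$ from the same independent uniform variables, one per coordinate. Since $(t-\eps)_+\le t^2/(4\eps)$,
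\[
\E|A^*\setminus A_{p+\eps}|=\sum_j\E(\pi_j-p-\eps)_+\le \frac{K}{8\eps}.
\]
Hence $\E\kappa(A_{p+\eps})\le K/(4\eps)$.

Put $d_j=\kappa(A\setminus\{j\})-\kappa(A\cup\{j\})\ge0$. For $A=A_t$, differentiation gives $-\frac{d}{dt}\E\kappa(A_t)=\sum_j\E d_j$. As $\kappa\geq 0$, the mean value theorem gives $p'\in(p+\eps,p+2\eps)$ such that, for $A=A_{p'}$,
\begin{equation}\label{eq:slope}
\sum_j\E d_j\le\Theta/4 .
\end{equation}

\emph{Step 2: Isolation.}
Let $\kappa^j$ be the least cost of a candidate vanishing at $j$, or $\infty$ if there is none. Put $\alpha_j=\kappa^j-\kappa(A\cup\{j\})\ge0$. Then $\alpha_j$ does not depend on $w_j$, and $d_j=\min\{\alpha_j,w_j\}$.

Let $\gamma=\eta/\Theta\le1/2$, and call $j$ \emph{tied} if $\alpha_j\le w_j<\alpha_j+\gamma$. This requires $\alpha_j>1/2$, so it has probability at most $\gamma\Pr(\alpha_j>1/2)\le2\gamma\,\E d_j$. By~\eqref{eq:slope} and Markov's inequality, with probability at least $1-\eta$ no coordinate is tied and $\sum_jd_j\le\Theta/\eta$. Assume this from now on.

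\emph{Step 3: A cheapest candidate is short outside $U(A)$.}
Let $c$ be a cheapest candidate. We claim that $d_j\ge\gamma$ for each $j\in\supp c\setminus(U(A)\cup\{i\})$. There are then at most $\Theta^2/\eta^2$ such $j$, so $i\in\cl_k(U(A))$, as required.

If $j\in S(c)$, then $d_j\ge w_j\ge1$. So let $j\in A$, and suppose that $d_j<\gamma$. Then some candidate $c'$ with $c'_j=0$ costs less than $\kappa(A)+\gamma$.

If there were a coordinate $t\in S(c')\setminus S(c)$, then $c_t=0$, so $\alpha_t=\kappa(A)-\kappa(A\cup\{t\})\le w_t$. Also, $c'$ would cost at least $\kappa(A\cup\{t\})+w_t=\kappa(A)+w_t-\alpha_t$. Thus $t$ would be tied. Therefore $S(c')\subseteq S(c)$.

The codeword $v=c-c'$ is now supported in $A\cup S(c)$, and $v_j\ne0$. If $v_t\ne0$ for some $t\in S(c)$, then $c-(c_t/v_t)v$ is a cheaper candidate than $c$. So $v$ is supported in $A$. This gives $j\in U(A)$, a contradiction.
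\end{IEEEproof}

\begin{theorem}\label{thm:criterion}
Let $\C$ be transitive with $r\in[\delta,1-\delta]$, where $\delta>0$. Let $\eta=\delta/10$, $K\ge3/\eta$, and $k\ge1+K^6/\eta^2$. If $\C$ and $\C^\perp$ are $(k,\eta)$-rigid, then
\[
h(1-r-5/K)\le e^{-K},\qquad h(1-r+5/K)\ge1-e^{-K}.
\]
\end{theorem}
\begin{IEEEproof}
Let $p_0$, $p_*$, $p_1$ be the points where $h$ equals $e^{-K}$, $1/2$, $1-e^{-K}$. The area theorem gives
\begin{equation}\label{eq:area}
p_0\le1-r+e^{-K},\qquad p_1\ge1-r-e^{-K}.
\end{equation}
Apply Proposition~\ref{prop:local} at $p_0$ with $\eps=1/K$. It gives $p'<p_0+2/K\le1-r+\eta$. Take $Z=U(A_{p'})$ in the definition of rigidity and average, using~\eqref{eq:exit}. This yields $1-\eta\le p'h(p')+r+\eta$. Since $1-r\ge10\eta$,
\[
h(p')\ge\frac{1-r-2\eta}{1-r+\eta}\ge\frac8{11}.
\]
Hence $p_*\le p_0+2/K$. The same argument for $\C^\perp$ gives $1-p_*\le1-p_1+2/K$. Thus $p_1-p_0\le4/K$, and~\eqref{eq:area} completes the proof.
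\end{IEEEproof}

We have two ways to prove rigidity. The first applies when the code can be punctured to a small set without much increase in rate.

\begin{lemma}\label{lem:puncture}
Let $\C$ be doubly transitive. For non-empty $Y\subseteq\Omega$, put $r_Y=\dim(\C|_Y)/|Y|$. Then, for every $Z$,
\[
|\cl_k(Z)|\le|Z|+r_YN+k|Y| .
\]
\end{lemma}
\begin{IEEEproof}
Let $I=\cl_k(Z)\setminus Z$, and let $g$ be uniform in the permutation group. By double transitivity, each $i\in I$ satisfies $gY\cap B_i=\{i\}$ with probability at least $\frac{|Y|}{N}(1-\frac{k|Y|}{N})$. For such $i$, the restriction of $c^i$ to $gY\setminus Z$ is supported exactly on $\{i\}$. So there are at most $r_Y|Y|$ such $i$. Averaging gives $|I|(1-k|Y|/N)\le r_YN$, and $|I|\le N$ gives the claim.
\end{IEEEproof}

The second way multiplies $c^i$ by a function that vanishes on $B_i\setminus\{i\}$. It relies on the following lemma, which shows that a product of few random factors interpolates on a small set.

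\begin{lemma}\label{lem:potential}
Let $B$ be a finite set. One can assign a number $\Phi(X)\ge0$ to each subspace $X\subseteq\K^B$ of full support so that:
\begin{enumerate}[a)]
\item $\Phi(X)\le|B|^2$, and $\Phi(X)\ge1$ unless $X=\K^B$;
\item if $P_1,\dots,P_g$ are subspaces containing the constant function $1$ and $P_1\cdots P_g=\K^B$, then
\[
\frac1g\sum_{a=1}^g\Phi(XP_a)\le\Big(1-\frac1{64g^4}\Big)\Phi(X).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:potential}.
\end{IEEEproof}

\begin{proposition}\label{prop:mult}
Let $\lambda\colon\Omega\to\F_{\ell^\mu}$, and put $y_j=\lambda^{\ell^j}$ for $j\in\mathbb{Z}/\mu\mathbb{Z}$. Let $\mathcal X$ be a class of subspaces of $\K^\Omega$ that contains $\C$, is closed under each map $X\mapsto X+y_jX$, and satisfies
\begin{equation}\label{eq:beta}
\frac1\mu\sum_j\big(\dim(X+y_jX)-\dim X\big)\le\beta N\qquad\text{for all }X\in\mathcal X .
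\end{equation}
Let $k\ge2$, and let $I\subseteq\cl_k(Z)\setminus Z$ be such that $\lambda$ is injective on $B_i$ for each $i\in I$. Then
\[
|I|\le\big(r+O(\beta\log^5k)+1/k\big)N .
\]
\end{proposition}
\begin{IEEEproof}
Put $t=\lceil\log_\ell k\rceil$, $g=(\ell-1)t$, $s=\lceil192g^4\log k\rceil$, and $P_j=\spn\{1,y_j\}$. Let $P=P_{j_1}\cdots P_{j_s}$, where the indices are independent and uniform. By~\eqref{eq:beta}, $\E\dim\C P\le(r+s\beta)N$.

Fix $i\in I$ and restrict all functions to $B_i$. For any $j$, list $P_j,\dots,P_{j+t-1}$, each $\ell-1$ times. The product of these $g$ spaces contains $y_j^n$ for all $n<\ell^t$. Since $y_j$ is injective on $B_i$, this product is $\K^{B_i}$. Average Lemma~\ref{lem:potential}(b) over $j$. It follows that each random factor multiplies the expectation of $\Phi$ by at most $1-1/(64g^4)$. Starting from the constants, we obtain
\[
\Pr\big(P|_{B_i}\ne\K^{B_i}\big)\le k^2e^{-s/(64g^4)}\le1/k .
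\]

If $P|_{B_i}=\K^{B_i}$, then multiplying $c^i$ by a suitable element of $P$ gives a word of $\C P$ whose support outside $Z$ is exactly $\{i\}$. These words are linearly independent. Hence $(1-1/k)|I|\le\E\dim\C P$.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Affine-Invariant Codes}

A code of length $N=\ell^m$ is \emph{affine-invariant} if $\Omega=\F_N$ and the code is preserved by all maps $x\mapsto\alpha x+\tau$ with $\alpha\ne0$. Over $\K$, these codes are exactly the spaces $\spn\{x^a:a\in L\}$ with $L$ a down-set~\cite{KLP}. Indeed, the dilations separate the exponents modulo $N-1$, and Section~\ref{sec:poly} gives the rest.

\begin{proposition}\label{prop:ai}
If $k\to\infty$ and $\log k=O(m^{1/11})$, then all affine-invariant subspaces of $\K^{\F_N}$, $N=\ell^m$, are $(k,o(1))$-rigid.
\end{proposition}
\begin{IEEEproof}
Use Proposition~\ref{prop:mult} with $\lambda(x)=x$ and the class of affine-invariant spaces. This class has the required closure property because $\spn\{1,y_j\}$ is affine-invariant.

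Let $X=\spn\{x^a:a\in L\}$. We may assume $N-1\notin L$, since otherwise $X=\K^\Omega$. For $a\in L$, let $j'$ be the first position, going cyclically upward from $j$, with $a_{j'}<\ell-1$. Adding $\ell^j$ to $a$ with cyclic carries shows that $y_jx^a=x^{a'}$ with $a'\preceq a+\ell^{j'}$. So $y_jx^a\in X$ unless $(a,j')$ is a boundary pair.

At most $N/m$ exponents have a cyclic run of $u=\lceil2\log_2m\rceil$ digits equal to $\ell-1$. For any other exponent, each $j'$ arises from at most $u$ values of $j$. By Lemma~\ref{lem:down}, \eqref{eq:beta} holds with $\beta=(u\sqrt m+1)/m$. Finally, $\beta\log^5k=O(m^{-1/22}\log m)=o(1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:ai}
Fix a prime $\ell$ and $\delta>0$, and let $N=\ell^m$ be sufficiently large. Put $\Lambda=\exp((\log N)^{1/11})$. Every affine-invariant code of length $N$ and rate $r\in[\delta,1-\delta]$ in characteristic $\ell$ satisfies
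\begin{equation}\label{eq:main}
P_B(1-r-1/\Lambda)\le e^{-\Lambda},\qquad h(1-r-1/\Lambda)\le e^{-\Lambda},\qquad h(1-r+1/\Lambda)\ge1-e^{-\Lambda}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:ai}, applied to $\C$ and $\C^\perp$, we may use Theorem~\ref{thm:criterion} with $K=5\Lambda$ and $k=\lceil\Lambda^7\rceil$. This gives the bounds on $h$. By~\eqref{eq:exit}, $P_B(1-r-1/\Lambda)\le Ne^{-5\Lambda}\le e^{-\Lambda}$.
\end{IEEEproof}

The theorem covers extended primitive narrow-sense BCH codes of constant rate over a fixed field, and their duals. The cyclic BCH code is obtained by puncturing one symbol, which multiplies $P_B(p)$ by at most $1/p$.

\subsection{Other Affine Groups}

We first treat groups that contain a large part of the multiplicative group of $\F_N$.

\begin{proposition}\label{prop:index}
Let $\Omega=\F_N$ with $N=\ell^m$. Suppose that $\C$ is invariant under the translations and under a subgroup $H\le\F_N^*$ of index $t\le\exp(m^{1/10})$. If $k\to\infty$ and $\log k=O(m^{1/11})$, then $\C$ is $(k,o(1))$-rigid.
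\end{proposition}
\begin{IEEEproof}
Let $M=\{a:x^a\in\C^\perp\}$, which is a down-set. We show that $|M|\ge\dim\C^\perp-o(N)$. Then $\C$ lies in an affine-invariant space of rate $r+o(1)$. Enlarging a code can only enlarge $\cl_k(Z)$, so Proposition~\ref{prop:ai} finishes the proof.

Put $u=\lfloor\log_\ell t\rfloor+1$. Distinct exponents $a,b$ that are congruent modulo $|H|$ cannot agree in $u$ consecutive digits. This is clear for $\{a,b\}=\{0,N-1\}$. Otherwise $t(b-a)=i(N-1)$ with $0<|i|<t$. Agreement in positions $j,\dots,j+u-1$ gives $b-a\equiv v\pmod{\ell^{j+u}}$ with $|v|<\ell^j$. Then $\ell^{j+u}$ divides $tv+i$, while $0<|tv+i|<t\ell^j<\ell^{j+u}$. This is impossible.

For this proof, order exponents by digit sum, breaking ties arbitrarily. The space $\C^\perp$ has a basis of $H$-eigenvectors with distinct leading exponents. Let $f$ be one of them, with leading exponent $a$. It has at most $t$ other exponents $b$. Each is congruent to $a$ modulo $|H|$ and has digit sum at most that of $a$. Hence $a_j>b_j$ in at least $\lfloor m/u\rfloor/\ell$ positions.

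Let $S$ contain each position independently with probability $m^{-3/4}$, and put $e=\sum_{j\in S}a_j\ell^j$. Except with probability
\[
t\exp\big(-m^{-3/4}\lfloor m/u\rfloor/\ell\big)=o(1),
\]
the derivative $\partial^{(e)}$ annihilates all the other terms of $f$, and so $a-e\in M$.

Now take $a$ uniform in $\{0,\dots,N-1\}$, with $e$ defined in the same way. We have shown that $\Pr(a-e\in M)\ge\dim\C^\perp/N-o(1)$. The digits of $a-e$ are independent, and each has $\chi^2$-divergence $(\ell-1)m^{-3/2}$ from uniform. So $a-e$ is within total variation distance $O(m^{-1/4})$ of uniform, and the bound on $|M|$ follows.
\end{IEEEproof}

For the remaining affine groups, we use shear maps in place of dilations.

\begin{proposition}\label{prop:shear}
Let $\Omega=\F_Q^n$, where $Q=\ell^\mu$ and $N=\ell^m$. Suppose that $\C$ is invariant under the translations and under $\mathrm{SL}(n,Q)$ with $n\ge2$, or under the translations and $G_2(Q)$ with $n=6$ and $\ell=2$. If $k\to\infty$ and $\log k=O(m^{1/600})$, then $\C$ is $(k,o(1))$-rigid.
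\end{proposition}
\begin{IEEEproof}
After identifying $\F_Q^n$ with $\F_N$, the group $\mathrm{SL}(n,Q)$ contains the norm-one subgroup of $\F_N^*$, which has index $Q-1$. By Proposition~\ref{prop:index}, we may therefore assume $Q>\exp(m^{1/10})$. For $G_2(Q)$ this holds automatically when $N$ is large.

Fix $Z$. A random non-zero $\F_Q$-linear form fails to be injective on $B_i$ with probability at most $k^2/Q=o(1)$. Fix a non-zero form $\lambda$ that is injective on all but $o(N)$ of the sets $B_i$.

Both groups are transitive on the non-zero linear forms. In the special linear case, we can thus choose coordinates with $x_2=\lambda$ in which the group contains the shears $x_1\mapsto x_1+\tau x_2$, $\tau\in\F_Q$. The group $G_2(Q)$ contains $\mathrm{SL}(3,Q)$, acting on $\F_Q^6$ as the sum of its natural module and the dual~\cite{Wilson}. So in this case we can choose coordinates with $x_2=\lambda$ in which the group contains the shears $(x_1,x_3)\mapsto(x_1+\tau x_2,\,x_3+\tau x_4)$. The other coordinates are fixed.

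Call $x_1$, respectively $x_1$ and $x_3$, the \emph{moving} coordinates. Let $\mathcal X$ consist of the spaces invariant under the shears and under translations of the moving coordinates. All these maps fix $y_j=x_2^{\ell^j}$, so $\mathcal X$ is closed under $X\mapsto X+y_jX$. By Proposition~\ref{prop:mult}, it suffices to prove~\eqref{eq:beta} with $\beta=O(m^{-1/100})$. Fix $X\in\mathcal X$. Below, derivatives are taken in the moving coordinates, and digit positions are taken modulo $\mu$.

\emph{Step 1: Derivatives can be multiplied.}
Put $e_j=\ell^j$ in the special linear case and $e_j=(2^{j-1}+2^j,\,2^{j-1}+2^j)$ in the $G_2$ case. Let $W_j=\partial^{(e_j)}X\subseteq X$. We claim that
\begin{equation}\label{eq:yW}
y_jW_j\subseteq X .
\end{equation}
In the special linear case, expand $f(x_1+\tau x_2,x_2,\dots)$ by~\eqref{eq:taylor} and take the coefficient of $\tau^{\ell^j}$.

In the $G_2$ case, the same expansion shows that $X$ is preserved by $\sum x_2^ux_4^v\partial^{(u,v)}$, where the sum is over $u,v<Q$ with $u+v\equiv2^j\pmod{Q-1}$. Apply this operator to $\partial^{(2^{j-1},\,2^{j-1}+2^j)}f$ for $f\in X$. Only terms with $u_{j-1}=v_{j-1}=v_j=0$ survive. Shift the digits cyclically so that position $j$ becomes position $0$. The shifted exponents are less than $Q/2$, and their sum is $1$ modulo $Q-1$, so it equals $1$. Thus $(u,v)=(2^j,0)$ is the only surviving term, which proves~\eqref{eq:yW}.

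\emph{Step 2: $W_j$ is almost invariant under $y_j$.}
Use the basis $1_\omega x^a$, where $1_\omega$ is the indicator of a value $\omega$ of the fixed coordinates and $x^a$ is a monomial in the moving coordinates. Order it first by $\omega$ and then lexicographically. Let $L$ be the set of leading pairs $(\omega,a)$ of $X$. For each $\omega$, it is a down-set in $\mu$ or $2\mu$ digits.

Call $a$ \emph{$j$-free} if adding $e_j$ to $a$ produces no carry. Let $b_j$ count the $(\omega,a)\in L$ such that $a$ is $j$-free and $(\omega,a+e_j)\notin L$. Adding $e_j$ takes at most four unit steps, and each digit is used by at most two of the $e_j$. So Lemma~\ref{lem:down} gives $\sum_jb_j=O(N\sqrt\mu)$.

Let $R_j$ be the span of the $j$-free basis elements. It is closed under multiplication by $y_j$ and contains $W_j$. By~\eqref{eq:yW}, $W_j+y_jW_j\subseteq X\cap R_j$. Every leading pair of $X\cap R_j$ is a $j$-free element of $L$, and all but at most $b_j$ of these are leading pairs of $W_j$. Hence $W_j+y_jW_j=W_j+V$ for some $V$ with $\dim V\le b_j$. By induction,
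\begin{equation}\label{eq:power}
y_j^{\,d}W_j\subseteq W_j+V+y_jV+\dots+y_j^{\,d-1}V\qquad(d\ge1).
\end{equation}

\emph{Step 3: A few of the $W_j$ almost span $X$.}
Let $s=\lfloor\frac18\log_\ell\mu\rfloor$, fix $j$, and put $X'=\sum_{i=1}^sW_{j-2i}$. The exponents $e_{j-2i}$ use disjoint digits. So the fraction of $a$ that are $(j-2i)$-free for no $i$ is $\theta^s$, where $\theta=1/\ell$ in the special linear case and $\theta=15/16$ in the $G_2$ case. Counting leading pairs gives
\[
\dim X-\dim X'\le\theta^sN+\sum_{i=1}^sb_{j-2i}.
\]
Since $y_j=y_{j-2i}^{\,\ell^{2i}}$, \eqref{eq:power} now gives
\[
\dim(X+y_jX)-\dim X\le\theta^sN+\sum_{i=1}^s(1+\ell^{2i})\,b_{j-2i}.
\]
Averaging over $j$, we obtain $\beta=\theta^s+O(\mu^{-1/4})$. In the special linear case, this is $O(\mu^{-1/8})=O(m^{-1/80})$. In the $G_2$ case, $\mu=m/6$ and $\frac18\log_2\frac{16}{15}>\frac1{100}$, so it is $O(m^{-1/100})$.
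\end{IEEEproof}

\subsection{Projective and Symplectic Groups}

For these groups we use Lemma~\ref{lem:puncture}. The small set $Y$ is built in steps, and the next lemma controls the loss in each step.

\begin{lemma}\label{lem:shorten}
Let $X\subseteq\K^{Y'}$ be a transitive code of rate $\rho$ that is invariant under an elementary abelian $\ell$-group $E$. Let $Y\subseteq Y'$ be a union of $E$-orbits of size at least $\ell^\nu$, and suppose that all other orbits have size at most $2$. Then the subcode of $X$ supported in $Y$ has dimension at least $(\rho-16/\sqrt\nu)|Y|$.
\end{lemma}
\begin{IEEEproof}
Let $\mathfrak a$ be the ideal of $\K[E]$ spanned by the elements $g-1$. We claim that every $E$-invariant $W\subseteq\K^Y$ satisfies $\dim W/\mathfrak aW\le8|Y|/\sqrt\nu$.

The quantity $\dim W/\mathfrak aW$ is subadditive in short exact sequences. Filtering by orbits, we may therefore assume that $Y$ is a single orbit. Then $Y\cong\F_\ell^{\nu'}$ with $\nu'\ge\nu$, and $E$ acts by translations. The first derivatives are combinations of translations that annihilate constants, so they come from $\mathfrak a$. Thus every non-maximal leading exponent of $W$ is a leading exponent of $\mathfrak aW$, and Lemma~\ref{lem:down} proves the claim.

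The ideal $\mathfrak a^2$ annihilates functions on orbits of size at most $2$. So $\mathfrak a^2X$ is a subcode supported in $Y$. By the claim, applied twice, its dimension is at least $\dim X|_Y-16|Y|/\sqrt\nu$. Finally, $\dim X|_Y\ge\rho|Y|$, because a random translate of an information set meets $Y$ in $\rho|Y|$ points on average.
\end{IEEEproof}

\begin{proposition}\label{prop:proj}
Suppose that $\C$ is invariant under $\mathrm{PSL}(n,Q)$ with $n\ge3$ and $\ell\mid Q$, or under $\mathrm{Sp}(2n,2)$ with $\ell=2$, acting as in Theorem~\ref{thm:groups}(b). Fix $\eta\in(0,1)$. If $k\to\infty$ and $\log k=O((\log N)^{1/600})$, then $\C$ is $(k,\eta)$-rigid for large $N$.
\end{proposition}
\begin{IEEEproof}
First consider $\mathrm{PSL}(n,Q)$ with $Q\ge2/\eta$. Puncture a hyperplane, which has at most $N/Q\le\eta N/2$ points. The punctured code has dimension at most $rN$ and is invariant under the translations of $\F_Q^{n-1}$ and under $\mathrm{SL}(n-1,Q)$. A remaining point of $\cl_k(Z)$ lies in the corresponding set for the punctured code. So Proposition~\ref{prop:shear} gives $|\cl_k(Z)|\le|Z|+rN+\eta N/2+o(N)$.

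In the other cases, $n$ is at least a positive constant times $\log N$; constants may now depend on $\eta$. Let $\nu=\lfloor n/2\rfloor$. We construct non-empty sets $\Omega=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_\nu$ such that:
\begin{enumerate}[i)]
\item the stabilizer of $Y_t$ is transitive on $Y_t$;
\item an elementary abelian $\ell$-subgroup $E_t$ preserves $Y_{t-1}$ and $Y_t$, with orbits of size at least $\ell^\nu$ on $Y_t$ and of size at most $2$ on $Y_{t-1}\setminus Y_t$;
\item $|Y_t|\le4\theta^tN$ for a constant $\theta<1$.
\end{enumerate}
Given these, choose $t=O(\log k)$ with $|Y_t|\le N/k^2$. Apply Lemma~\ref{lem:shorten} $t$ times, to the subcodes of $\C^\perp$ supported in $Y_0,\dots,Y_{t-1}$. The subcode supported in $Y_t$ then has rate at least $1-r-16t/\sqrt\nu=1-r-o(1)$ on $Y_t$. Its dual is $\C|_{Y_t}$, so $r_{Y_t}\le r+o(1)$, and Lemma~\ref{lem:puncture} gives rigidity.

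For $\mathrm{PSL}(n,Q)$, let $Y_t=\{[x]:x_1\cdots x_t\ne0\}$. Let $E_t$ consist of the maps $x\mapsto x+x_tv$, with $v$ in the span of the last $\nu$ basis vectors. This group acts freely on $Y_t$ and fixes $Y_{t-1}\setminus Y_t$ pointwise. For $t\geq1$, property (i) follows by using diagonal matrices and the maps $x_j\mapsto x_j+\tau x_1$ with $j>t$. Property (iii) holds with $\theta=1-1/Q\le1-\eta/2$.

For $\mathrm{Sp}(2n,2)$, let $u_1,\dots,u_n$ be a basis of a totally isotropic subspace, and let $Y_t=\{q\in\Omega:q(u_1)=\dots=q(u_t)=1\}$. Let $E_t$ consist of the symplectic maps
\[
x\mapsto x+\langle x,u_t\rangle v+\langle x,v\rangle u_t,\qquad v\in\spn\{u_{n-\nu+1},\dots,u_n\}.
\]
Such a map sends $q$ to $q+\langle\,\cdot\,,\,q(v)u_t+q(u_t)v\rangle$. It preserves each $q(u_j)$. The orbit of $q$ has size $2^\nu$ if $q(u_t)=1$, and size at most $2$ otherwise. Property (i) is Witt's extension theorem. Property (iii) holds with $\theta=1/2$, because $|Y_t|\le2^{2n-t}$ and $N\ge2^{2n-2}$.
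\end{IEEEproof}

\subsection{Doubly Transitive Codes}\label{sec:all}

\begin{theorem}\label{thm:main}
Fix a prime $\ell$ and $\delta>0$, and let $N$ be sufficiently large. Let $\C$ be a doubly transitive linear code of length $N$ and rate $r\in[\delta,1-\delta]$ over a finite field of characteristic $\ell$. If $\C$ is not of QR type, then~\eqref{eq:main} holds with $\Lambda=\exp((\log N)^{1/600})$.
\end{theorem}
\begin{IEEEproof}
Let $k=\lceil\Lambda^7\rceil$. As in the proof of Theorem~\ref{thm:ai}, it suffices to show that $\C$ and $\C^\perp$ are $(k,\delta/10)$-rigid. They satisfy the same hypotheses, so we consider only $\C$.

Suppose that its permutation group is as in Theorem~\ref{thm:groups}(a). If $\ell\nmid N$, then $\C$ is spanned by additive characters. The group $G_0$ permutes the non-trivial characters transitively, so $\dim\C\in\{0,1,N-1,N\}$, which is excluded. Thus $N=\ell^m$. If $G_0\le\Gamma\mathrm{L}(1,N)$, then $|G_0|\ge N-1$ shows that $G_0\cap\F_N^*$ has index at most $m$ in $\F_N^*$, and Proposition~\ref{prop:index} applies. Otherwise Proposition~\ref{prop:shear} applies, since $\mathrm{Sp}(2n,Q)$ contains $\mathrm{SL}(2,Q^n)$ in its natural action.

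Suppose instead that the group is as in Theorem~\ref{thm:groups}(b). By the rate assumption, we are in one of the three exceptional cases of Theorem~\ref{thm:modules}. Proposition~\ref{prop:proj} covers two of them, and the third is the QR type.
\end{IEEEproof}

Since $P_B$ is non-decreasing, this proves the theorem in the introduction.

\section{Discussion}\label{sec:disc}

\subsection{Comparison with Earlier Bounds}

For doubly transitive codes, the argument of~\cite{KP} gives $h'\ge w\,h(1-h)$ with $w=c_0\log(N-1)$, where $c_0>0$ is absolute. If $h(p_*)=1/2$, then integration gives $h(p_*-t)\le e^{-wt}$ and $1-h(p_*+t)\le e^{-wt}$. The area theorem then gives $p_*\ge1-r-1/w$, and so
\begin{equation}\label{eq:old}
h(1-r-\eps)\le e^{1-w\eps}.
\end{equation}
This bound is trivial for $\eps\le1/w$ and polynomial in $N$ for fixed $\eps$. Under the hypotheses of Theorem~\ref{thm:main}, the erasure probability is already smaller than every power of $1/N$ at a gap smaller than every power of $1/\log N$.

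No assumption on the minimum distance is needed. In fact, $P_B(p)\ge p^{d_{\min}}$ shows that the codes of Theorem~\ref{thm:main} have $d_{\min}\ge\Lambda/\log(2/\delta)$.

\subsection{Codes of Quadratic-Residue Type}

The extended generalized quadratic-residue codes in characteristic $2$ are of QR type. We do not know whether they are rigid in the range that we need, and we do not prove Theorem~\ref{thm:main} for them. Proposition~\ref{prop:local} does give the following weaker bound.

\begin{proposition}\label{prop:qr}
There are absolute constants $c,C>0$ with the following property. Fix $\delta>0$, and let $N$ be sufficiently large. A code of QR type with length $N$ and rate $r\in[\delta,1-\delta]$ satisfies $|r-1/2|\le1/N$ and
\[
P_B(1-r-\eps)\le\exp(-N^{c\eps})\qquad\text{for}\quad C\,\frac{\log\log N}{\log N}\le\eps\le1-r .
\]
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:qr}.
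\end{IEEEproof}

\subsection{Polynomial Gaps}

In view of~\cite{HKMU}, it is natural to ask whether all constant-rate doubly transitive codes have gap $N^{-1/2+o(1)}$, or at least a polynomially small gap. Our results do not settle this, even for BCH codes. By Theorem~\ref{thm:criterion}, a polynomial gap would follow for any transitive family whose codes and duals are $(N^c,\delta/10)$-rigid for some $c>0$.

\section{Conclusion}\label{sec:concl}

For fixed characteristic and rates bounded away from $0$ and $1$, doubly transitive linear codes that are not of QR type have a gap to erasure capacity of at most $\exp(-(\log N)^{1/600})$ under block-MAP decoding, once $N$ is large. As in~\cite{KP}, the area theorem fixes the location of the transition. Its width is controlled here by a dimension count for codewords that are short outside a common set. That criterion needs only transitivity, so it may also apply to codes with less symmetry.

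\appendices

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

We begin with a form of Petridis's argument~\cite{Petridis} that produces a large subspace.

\begin{lemma}\label{lem:petridis}
Let $P_1,\dots,P_g\subseteq\K^J$ be subspaces that contain $1$ and have product $\K^J$. For a subspace $W$, put $b(W)=\sum_a(\dim WP_a-\dim W)$. For every subspace $Y\subseteq\K^J$ and $\sigma>0$, there is a subspace $Y'\subseteq Y$ with
\[
\dim Y'\ge\dim Y-b(Y)/\sigma,\qquad|\supp Y'|\le(1+\sigma)^g\dim Y'.
\]
\end{lemma}
\begin{IEEEproof}
Let $F(W)=b(W)-\sigma\dim W$. Since $(W\cap W')P_a\subseteq WP_a\cap W'P_a$, we have
\[
F(W+W')+F(W\cap W')\le F(W)+F(W').
\]
Choose $Y'$ to minimize $F$ among the subspaces of $Y$. Then $F(Y')\le F(Y)$ and $b(Y')\ge0$ give the first bound.

If $u$ vanishes nowhere, then multiplication by $u$ preserves $F$. So $F(W\cap uY')\ge F(uY')$, and therefore $F(W+uY')\le F(W)$ for every $W$. As $\K$ is infinite, any subspace $R$ containing $1$ is spanned by such functions $u$. Hence $F(Y'R)\le F(0)=0$, which implies $\dim Y'RP_a\le(1+\sigma)\dim Y'R$ for each $a$. Apply this successively with $R=P_1\cdots P_{a-1}$, and note that $Y'\K^J$ has dimension $|\supp Y'|$.
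\end{IEEEproof}

Call $z\in(0,1]^B$ \emph{feasible} for $X$ if $\sum_{x\in S}z_x\le\dim X|_S$ for all $S\subseteq B$. Call $S$ \emph{tight} if equality holds. Since $S\mapsto\dim X|_S$ is submodular, unions and intersections of tight sets are tight. Define
\[
\Phi(X)=\min_{z\ \mathrm{feasible}}\ \sum_{x\in B}\Big(\frac1{z_x}-1\Big).
\]
The constant vector $1/|B|$ is feasible, so $\Phi(X)\le|B|^2$. Also $\Phi(X)\ge\sum_x(1-z_x)\ge|B|-\dim X$. This proves (a). We prove (b) in two steps.

\emph{Step 1: The uniform case.}
Let $n=|B|$. Suppose that $\dim X=\rho n$ and that the constant vector $\rho$ is feasible for $X$. We claim that
\begin{equation}\label{eq:uniform}
\sum_a\Phi(XP_a)\le\Big(g-\frac1{64g^3}\Big)\,n\,\frac{1-\rho}{\rho}.
\end{equation}
Each summand is at most $n(1-\rho)/\rho$, because $X\subseteq XP_a$. So we may assume $\rho<1$, and it suffices to improve one summand.

Let $\gamma=\rho(1-\rho)/(16g^2)$. For each $a$, choose a maximal feasible vector $z^a$ for $XP_a$ in the box $[\rho,\rho+\gamma]^B$. Let $J_a$ be its largest tight set, so that $z^a=\rho+\gamma$ outside $J_a$. If $|B\setminus J_a|\ge n/(2g)$ for some $a$, then that summand improves by at least
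\[
\frac n{2g}\cdot\frac{\gamma}{\rho(\rho+\gamma)}\ge\frac{n(1-\rho)}{64g^3\rho},
\]
which gives~\eqref{eq:uniform}.

Otherwise $J=\bigcap_aJ_a$ has more than $n/2$ elements. We derive a contradiction. By tightness,
\begin{equation}\label{eq:tight}
\rho|J_a|\le\dim X|_{J_a}\le\dim(XP_a)|_{J_a}\le\rho|J_a|+\gamma n .
\end{equation}
The function $f(S)=\dim X|_S-\rho|S|$ is non-negative and submodular, so $f(J)\le\sum_af(J_a)\le g\gamma n$. Put $Y=X|_J$. Restriction maps $(XP_a)|_{J_a}/X|_{J_a}$ onto $(XP_a)|_J/Y$. Thus~\eqref{eq:tight} gives $b(Y)\le g\gamma n$.

Apply Lemma~\ref{lem:petridis} with $\sigma=(1-\rho)/(4g)$. It gives $Y'\subseteq Y$ with
\[
\dim Y'\ge\rho|J|-g\gamma n/\sigma>\rho n/4,
\]
whose support $S$ satisfies $|S|\le(1+\frac{1-\rho}2)\dim Y'$. On the other hand,
\[
\dim Y'\le\dim X|_J-\dim X|_{J\setminus S}\le\rho|S|+g\gamma n\le\frac{1+\rho}2\dim Y'+g\gamma n .
\]
Hence $\dim Y'\le\rho n/(8g)$. This contradiction proves~\eqref{eq:uniform}.

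\emph{Step 2: The general case.}
We decompose $X$ as in~\cite{Fujishige}. Let $z$ attain $\Phi(X)$, and let $\rho_1<\rho_2<\cdots$ be its distinct values. Each $x$ lies in a tight set, since otherwise $z_x$ could be increased. If the smallest tight set containing $x$ had an element $y$ with $z_y>z_x$, then moving a little mass from $y$ to $x$ would preserve feasibility and lower the objective. So each set $T_t=\{x:z_x\le\rho_t\}$ is a union of tight sets, and is therefore tight.

Put $T_0=\emptyset$ and $D_t=T_t\setminus T_{t-1}$, and let
\[
X_t=\{v|_{D_t}:v\in X,\ v|_{T_{t-1}}=0\}.
\]
For $S\subseteq D_t$, we have
\[
\dim X_t|_S=\dim X|_{S\cup T_{t-1}}-\dim X|_{T_{t-1}}\ge\rho_t|S|,
\]
with equality for $S=D_t$. So Step 1 applies to $X_t$, with the spaces $P_a$ restricted to $D_t$.

Every element of $X_tP_a$ is the restriction of an element of $XP_a$ that vanishes on $T_{t-1}$. By this triangular structure, $\dim(XP_a)|_S\ge\sum_t\dim(X_tP_a)|_{S\cap D_t}$ for all $S\subseteq B$. Feasible vectors for the spaces $X_tP_a$ therefore concatenate to a feasible vector for $XP_a$, and so $\Phi(XP_a)\le\sum_t\Phi(X_tP_a)$. Since $\Phi(X)=\sum_t|D_t|(1-\rho_t)/\rho_t$, summing~\eqref{eq:uniform} over $t$ proves (b).

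\section{Proof of Proposition~\ref{prop:qr}}\label{app:qr}

Under the maps $x\mapsto\alpha^2x+\tau$, we have $\K^\Omega=T\oplus W_+\oplus W_-$. Here $T$ is the two-dimensional space of translation-invariant functions. The spaces $W_\pm$ are irreducible and are spanned by the additive characters with non-zero square, respectively non-square, frequency, extended by zero at $\infty$. By the rate assumption, each of $\C$ and $\C^\perp$ is the sum of one of $W_\pm$ and a subspace of $T$. This gives $|r-1/2|\le1/N$. Multiplication by a non-square exchanges $W_+$ and $W_-$. So there is a permutation $\pi$ such that $\pi\C\cap\C^\perp$ has codimension at most $2$ in $\pi\C$.

Let $K=2N^{c\eps}$ and $C=1/c$, with $c$ small. Then $N^{c\eps}\ge\log N\ge1/\eps$. By~\eqref{eq:exit}, it suffices to show that $h(1-r-\eps)<e^{-K}$. Suppose not.

Apply Proposition~\ref{prop:local} with $\eps/4$ in place of $\eps$ and with $\eta=1/4$, so that we may take $k=O(N^{6c\eps})$. By~\eqref{eq:old} and Markov's inequality, some $Z$ satisfies $|\cl_k(Z)|\ge N/2$ and $|Z|=O(N^{1-c_1\eps})$, where $c_1\in(0,1)$ is absolute. With positive probability, $\lfloor\log_2N\rfloor+1$ random images of $\cl_k(Z)$ under the group cover $\Omega$. So there is $Z'$ with $\cl_k(Z')=\Omega$ and $|Z'|=O(N^{1-c_1\eps}\log N)$.

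Let $n=|Z'|+4k$, which is $o(N)$ for small $c$. Choose $n$ coordinates $i$ outside $Z'$. The words $c^i$ cover these coordinates and have weight at most $k$ outside $Z'$. They therefore span a subcode of dimension at least $n/k$, whose support has size at most $2kn$. Applying $\pi$, we find a subcode of $\C^\perp$ of dimension at least $n/k-2\ge n/(2k)$, supported in a set $Y$ with $|Y|\le2kn$. Thus $r_Y\le1-1/(4k^2)$, and Lemma~\ref{lem:puncture} gives
\[
N\le|Z'|+\Big(1-\frac1{4k^2}\Big)N+2k^2n .
\]
Hence
\[
N\le12k^4n=O\big(N^{1-(c_1-25c)\eps}+N^{30c\eps}\big).
\]
For $c=c_1/50$, the right side is $o(N)$, a contradiction.

\end{document}
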